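# Accuracy and Computing Time in High-Dimensional Regression with Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

*Abstract:* Robust versions of the Lasso are used in the hope that heavy-tailed errors need cost no more than Gaussian errors. We examine this for bounded covariates that satisfy the sparse Riesz condition, and find that the answer depends on the computing time. With $n$ observations and $s$ nonzero coefficients, a squared error of $\sigma^2(q)s/n$ can be attained in time $\exp(qs^2/n)$, up to logarithmic factors in the error and in the exponent. Here $\sigma^2(q)$ is the second moment of the errors winsorized at level $q$, and the estimator does not use the error distribution. We prove a matching lower bound for low-degree methods when the errors are normal scale mixtures. At the polynomial-time end, we prove another for statistical query algorithms on a two-level factorial design. For tail index $\alpha<2$, these bounds place the limit of consistent polynomial-time estimation at $s=n^{2/(4-\alpha)}$, which is $n^{2/3}$ for Cauchy errors. The Huber-Lasso with a growing threshold reaches this limit, while the LAD-Lasso can fail once $s\ge4\sqrt n$.

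*Key words and phrases:* Computational lower bound, heavy tails, high-dimensional model, Lasso, robust regression, sparse Riesz condition.

## 1. Introduction

Suppose that

$$y_i=\sum_{j=1}^p x_{ij}\beta_{0j}+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the errors are independent with a common continuous distribution $F$, and $\beta_0$ has at most $s$ nonzero entries. The dimension $p$ may far exceed $n$, and $F$ need not have any moments. We ask how accurately $\beta_0$ can be estimated in a given amount of computing time.

For Gaussian errors, time is not an obstacle. Under the sparse Riesz condition, the Lasso (Tibshirani (1996)) has squared error of order $s\log(p)/n$ for $s$ nearly as large as $n$ (Zhang and Huang (2008); Bickel, Ritov, and Tsybakov (2009)). This is essentially the minimax rate (Raskutti, Wainwright, and Yu (2011)). Gao and Huang (2010) sought a parallel theory for heavy-tailed errors. They studied the least absolute deviations (LAD) Lasso (see also Wang, Li, and Jiang (2007)), assuming of the design only boundedness and the sparse Riesz condition.

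Later work obtained the Gaussian rate under further conditions that keep the energy of a sparse regression function spread over many observations. These include the restricted nonlinearity condition of Belloni and Chernozhukov (2011), the $\ell_1$ restricted eigenvalue of Wang (2013), and the well-spreadness of d'Orsi et al. (2021). Without such conditions, the known results need $n$ of order $s^2$. Sun, Zhou, and Fan (2020) require $n\gtrsim s^2\log p$ for adaptive Huber regression with fixed designs, and leave the optimal scaling open. Chen and De (2020) use about $s^2$ queries to recover Fourier-sparse functions from data with random outliers.

We describe the range $\sqrt n\ll s\ll n$. For $0<q<1$, let $\tau(q)$ be the smallest positive solution of $\mathbf E\min(\varepsilon_1^2,\tau^2)=q\tau^2$, and put

$$\sigma^2(q)=\mathbf E\min\{\varepsilon_1^2,\tau^2(q)\}=q\,\tau^2(q).\tag{1.2}$$

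An equation of this kind was used to tune the Huber loss by Wang et al. (2021). On average, at most a fraction $q$ of the errors exceed $\tau(q)$ in size. As $q$ decreases to zero, $\sigma^2(q)$ increases to $\mathbf E\varepsilon_1^2$. For Cauchy errors it is of order $1/q$. Up to logarithmic factors, our upper and lower bounds meet along the curve

$$\text{squared error}\approx\frac{\sigma^2(q)\,s}{n},\qquad \log(\text{time})\approx\frac{q\,s^2}{n}.\tag{1.3}$$

The upper bound holds for every $F$ and every design that meets the two conditions. The lower bounds are proved for two standard restricted models of computation, and not for all algorithms.

Computational barriers in robust regression are known for adversarial contamination (Brennan and Bresler (2020)), for a vanishing fraction of inliers (Diakonikolas et al. (2025)), and for contamination that depends on the covariates (Diakonikolas et al. (2026)). The barrier in (1.3) arises with one fixed and known error distribution, such as the Cauchy, that is independent of a well-conditioned design. The closest analogue of the whole curve is the trade-off for sparse principal components of Ding et al. (2024).

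Section 2 treats convex estimators. Section 3 constructs an estimator that attains (1.3), and Section 4 gives the lower bounds. Remarks follow in Section 5, and all proofs are in Section 6.

## 2. Estimation by Convex Methods

Let $X=(x_{ij})$ have columns $x_j$ and rows $x^i$. Fix $0<\delta<1$ and an integer $K\ge1$, and let $\ell=\log(5npK/\delta)$. In this section $K=1$. We use the following conditions.

(A1) Either $F$ is symmetric about zero, or $\sum_i x_{ij}=0$ for all $j$.

(A2) $|x_{ij}|\le b_0$ for all $i$ and $j$.

(A3) (Sparse Riesz condition) There are $0<c_*\le c^*$ such that $c_*\|u\|_2^2\le\|Xu\|_2^2/n\le c^*\|u\|_2^2$ whenever $u$ has at most $\lceil256sc^*/c_*\rceil$ nonzero entries.

(A4) $n\ge(1152b_0)^2s\ell^3/c_*$ and $\ell/n\le q\le10^{-4}$.

With centered covariates, (A1) places no restriction on $F$. Conditions (A2) and (A3) are of the type used by Gao and Huang (2010). Condition (A4) allows $s$ to be within logarithmic factors of $n$. We have not tried to make the numerical constants small.

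We first show that the LAD-Lasso is not adequate here. For $a,\omega\in\mathbb F_2^m$, let $x_a(\omega)=(-1)^{a\cdot\omega}$. These Walsh functions are the constant, main effects, and interactions of a $2^m$ factorial experiment. The full design $X=(x_a(\omega))_{\omega,a}$ has $n=p=2^m$ and $b_0=c_*=c^*=1$.

**Proposition 1.** *Let $X$ be the full factorial design. Let $\beta_0$ be a positive multiple of the indicator of a subspace $V\subset\mathbb F_2^m$ with $s\ge4\sqrt n$ elements, and let $M$ be the $(n/2)$th largest $|\varepsilon_i|$. For every $\lambda>0$, every minimizer $\widehat\beta$ of $\|y-X\beta\|_1+\lambda\|\beta\|_1$ satisfies*

$$\|\widehat\beta-\beta_0\|_2\ge\tfrac12\min\{\|\beta_0\|_2,M\}.$$

The cause is that $X\beta_0$ vanishes outside $n/s$ observations, a familiar extreme case of the uncertainty principle. Take $s=4\sqrt n$, $\|\beta_0\|_2=1$, and $\lambda=n^{0.6}$. Then the conditions of Theorem 2 of Gao and Huang (2010) hold and its bound tends to zero, so that theorem needs an additional hypothesis.

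The remedy is to give large residuals more influence. Let $H_\tau(t)=t^2/2$ for $|t|\le\tau$, and $H_\tau(t)=\tau|t|-\tau^2/2$ otherwise (Huber (1964)). The Huber-Lasso minimizes

$$Q_\tau(\beta)=\sum_{i=1}^nH_\tau(y_i-\beta'x^i)+\lambda\|\beta\|_1,\qquad\lambda=5b_0\tau\sqrt{nq\ell}.\tag{2.1}$$

**Theorem 1.** *Suppose that* (A1)–(A4) *hold and $q\le c_*^2n/\{(1100b_0^2s)^2\ell\}$. With probability at least $1-\delta$, every minimizer $\widehat\beta$ of $Q_{\tau(q)}$ satisfies*

$$\|\widehat\beta-\beta_0\|_2\le130\,\frac{b_0}{c_*}\,\sigma(q)\sqrt{\frac{s\ell}{n}}.$$

When the variance is finite, this is the Gaussian rate. For Cauchy errors and $s\ge\sqrt n$, the largest permitted $q$ gives a threshold of order $s^2\ell/n$ and a squared error of order $s^3\ell^2/n^2$.

## 3. Estimation with a Larger Computing Budget

In this section we remove the restriction on $q$ in Theorem 1. We minimize (2.1) locally around many trial values. We then reject any solution whose large residuals occur on observations that carry too much of the energy of the design.

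Let $e_1,\dots,e_p$ be the coordinate vectors. Let $\mathcal N(R,L)$ be the set of averages of $L$ vectors chosen, with repetition, from $\{0,\pm Re_1,\dots,\pm Re_p\}$. It has at most $(2p+1)^L$ elements. For $v\in\mathbb R^n$ and a set $J$ of observations, write $\|v\|_J=(\sum_{i\in J}v_i^2)^{1/2}$. Put $\nu=9b_0\ell^{3/2}$.

Take any $r_0\ge\|\beta_0\|_2$ with $r_0>0$. For $k=1,\dots,K$, define

$$r_k=2^{-k}r_0,\qquad R_k=8\sqrt s\,r_k,\qquad\tau_k=\frac{c_*r_k}{1500\,b_0}\sqrt{\frac{n}{qs\ell}}.$$

The ratio $R_k/\tau_k$ does not depend on $k$. With $C_1=32\cdot12000^2$, set

$$L=\big\lceil32b_0^2(R_k/\tau_k)^2\log(2n)\big\rceil=\Big\lceil C_1\frac{b_0^4}{c_*^2}\cdot\frac{qs^2}{n}\,\ell\log(2n)\Big\rceil.\tag{3.1}$$

Start from $\beta^{(0)}=0$. Round $k$ has three steps.

*Step 1.* For each $b\in\beta^{(k-1)}+\mathcal N(R_k,L)$, compute a minimizer of $Q_{\tau_k}(\beta)$ subject to $\|X(\beta-b)\|_\infty\le\tau_k/4$. Call these minimizers the candidates.

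*Step 2.* Let $J(\beta)=\{i:|y_i-\beta'x^i|>\tau_k\}$. Call a candidate $\beta$ admissible if, for every candidate $\tilde\beta$,

$$\|X(\beta-\tilde\beta)\|_{J(\beta)}\le\tfrac14\|X(\beta-\tilde\beta)\|_2+\nu\|\beta-\tilde\beta\|_1.\tag{3.2}$$

*Step 3.* Choose an admissible candidate with the least value of $Q_{\tau_k}$. If it lies within Euclidean distance $3r_k$ of $\beta^{(k-1)}$, take it as $\beta^{(k)}$. If it does not, or if no candidate is admissible, put $\beta^{(k)}=\beta^{(k-1)}$.

The procedure solves at most $K(2p+1)^L$ convex quadratic programs and checks (3.2) at most $K(2p+1)^{2L}$ times. It does not use $F$.

**Theorem 2.** *If* (A1)–(A4) *hold then, with probability at least $1-\delta$,*

$$\|\beta^{(K)}-\beta_0\|_2\le\max\Big\{12000\,\frac{b_0}{c_*}\,\sigma(q)\sqrt{\frac{s\ell}{n}},\ 2^{-K}r_0\Big\}.$$

The second term is negligible after logarithmically many rounds, so a crude $r_0$ suffices. Together with (3.1), Theorem 2 is the upper half of (1.3). At one end, $L=1$ and the time is polynomial. At the other, $q$ is constant and every fixed $F$ yields the Gaussian rate.

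## 4. Computational Lower Bounds

We now show that the curve cannot be improved in two models of computation. We consider two classes of errors.

(B1) $\varepsilon_1$ has the distribution of $WZ$, where $Z\sim N(0,1)$ is independent of $W>0$. Moreover, $\mathbf EW^{-1}<\infty$ and $\mathbf EW^{a_0}<\infty$ for some $a_0>0$.

(B2) $F$ has a symmetric density $f$, and $f(y)(1+|y|)^{1+\alpha}$ is bounded away from zero and infinity for some $0<\alpha<2$.

Condition (B1) covers the normal, contaminated normal, double exponential, $t$, and symmetric stable distributions. The $t_\alpha$ and symmetric $\alpha$-stable distributions with $\alpha<2$ satisfy both conditions. Under (B2), $\sigma^2(q)\asymp q^{1-2/\alpha}$ for $q\le1/2$. In this section and its proofs, $c$ and $C$ are positive constants that depend only on $F$.

**Definition 1.** A statistic $T(X,y)$ has degree at most $D$ if, for each $y$, it is a polynomial of degree at most $D$ in the entries of $X$. Its dependence on $y$ need only be measurable.

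The low-degree conjecture predicts that a testing problem on which all statistics of degree $D$ fail needs time $\exp(D)$, up to logarithmic factors in the exponent (Hopkins (2018); Ding et al. (2024)). It is unproved for problems like ours, and some general forms of it are false (Buhai et al. (2025)). The next theorem does not assume it.

**Theorem 3.** *Suppose that* (B1) *holds and $n\to\infty$, with $p\ge s^3$, $s\log p=o(n)$, and $n/s^2\le q\le1/2$. There are two distributions $\mathbb P$ and $\mathbb Q$ of $2n$ observations $(x^i,y_i)$ with the following properties.*

(a) *Under $\mathbb P$, model* (1.1) *holds with errors independent of $(X,\beta_0)$, and $\beta_0$ has $s$ nonzero entries. The norm $r=\|\beta_0\|_2$ is nonrandom, and*

$$r^2\ge c\,\sigma^2(q)\,s/n.$$

*With probability tending to one, the first $n$ rows satisfy* (A2) *with $b_0=C\sqrt{\log p}$, and* (A3) *with $c_*=1/2$ and $c^*=2$.*

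(b) *Suppose that an estimator based on the first $n$ observations has $\mathbb P(\|\widehat\beta-\beta_0\|_2\le r/2)\to1$. Then $O(np)$ further operations give a test of $\mathbb Q$ against $\mathbb P$ whose two error probabilities tend to zero.*

(c) *Every $T\in L^2(\mathbb Q)$ of degree at most $D=c\,qs^2\log(p)/n$ satisfies*

$$(\mathbf E_{\mathbb P}T-\mathbf E_{\mathbb Q}T)^2\le2p^{-1/12}\,\mathrm{Var}_{\mathbb Q}(T).$$

Thus an estimator that improves on the error in (1.3) solves a testing problem that is out of reach at degree $qs^2/n$.

The design in Theorem 3 is built around $\beta_0$. For polynomial time, the same limit holds directly for estimation on a classical design that does not depend on $\beta_0$. We use the statistical query model in the form given by Feldman et al. (2017).

**Definition 2.** A statistical query algorithm with sample size $n$ chooses functions $\psi(x,y)\in[0,1]$ in sequence, adaptively and possibly at random. For each one, an oracle returns some number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu=\mathbf E\psi(x,y)$.

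**Theorem 4.** *Suppose that* (B2) *holds. Let $x=(x_a(\omega))_a$, with $\omega$ uniform on $\mathbb F_2^m$ and independent of the error, where $p=2^m\ge s^{4+8/\alpha}$ and $s\ge2$. Let $j\ge1$ be an integer such that*

$$U=\frac{c\,s^2}{2^jn\log^2s}\ge4.$$

*Consider any statistical query algorithm with sample size $n$ that makes at most $p^{j/2}/40$ queries. There are an oracle and a $\beta_0$ with at most $s$ nonzero entries such that, with probability at least $0.45$,*

$$\|\widehat\beta-\beta_0\|_2^2\ge\frac{U^{2/\alpha}}{64s}.$$

These covariates equal $\pm1$ and are orthonormal. A sample of $n$ rows satisfies (A3) with high probability once $n/s$ exceeds a power of $\log p$ (Rudelson and Vershynin (2008); Foucart and Rauhut (2013, Chapter 12)). The four theorems combine as follows.

**Corollary 1.** *Let $F$ be the $t_\alpha$ or a symmetric $\alpha$-stable distribution, with $0<\alpha<2$. Let $s=\lfloor n^\theta\rfloor$ with $1/2<\theta<1$, and let $\log p=n^{o(1)}$. Consider the models that satisfy* (A2) *with $b_0=n^{o(1)}$,* (A3) *with fixed constants, and $\|\beta_0\|_2\le2^n$. For $0\le\kappa\le2\theta-1$, put*

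$$\Gamma(\kappa)=\theta-1+(2/\alpha-1)(2\theta-1-\kappa).$$

(i) *A squared error of at most $n^{\Gamma(\kappa)+o(1)}$ is attained, with probability tending to one, in time $\exp(n^{\kappa+o(1)})$. For $\kappa=0$ it is attained by one convex program.*

(ii) *Let $p\ge s^3$, $\kappa<2\theta-1$, and $\eta>0$. An estimator that attains $n^{\Gamma(\kappa)-\eta}$ over these models solves a testing problem on which all statistics of degree $n^{\kappa+\eta'}$ fail, for some $\eta'>0$.*

(iii) *On the design of Theorem 4, no statistical query algorithm with sample size $n$ and $p^{O(1)}$ queries attains $n^{\Gamma(0)-\eta}$, for any $\eta>0$.*

We have $\Gamma(0)<0$ exactly when $\theta<2/(4-\alpha)$. This threshold moves from $1$ to $1/2$ as $\alpha$ decreases from $2$ to $0$. For Cauchy errors it is $2/3$. In that case, (1.3) puts the logarithm of the computing time at $s^3/n^2$ for consistency, and at $s^2/n$ for the Gaussian rate.

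## 5. Concluding Remarks

With bounded covariates and the sparse Riesz condition, heavy tails cost computing time. Roughly, a budget of $e^L$ operations is worth the same as winsorizing the largest $n^2L/s^2$ errors. With a polynomial budget, the Huber-Lasso already achieves this, provided that its threshold grows with $s^2/n$.

Several questions remain. Our bounds agree only up to logarithmic factors, and our estimators use $s$ and $c_*$. The lower bounds take $p$ to be at least a fixed power of $s$, so faster algorithms may exist when $p$ is of order $n$. It would also be valuable to derive (1.3) from a standard average-case assumption, such as the hardness of planted clique.

## 6. Proofs

We begin with Proposition 1. The upper bounds are then proved in three steps. We show that the observations with large errors carry little energy in any nearly sparse direction. We bound the error of any vector whose criterion value is at most that of $\beta_0$. Finally, we apply this bound to the candidates. The lower bounds come last.

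**Proof of Proposition 1.** By the Karush–Kuhn–Tucker condition, there is $z\in[-1,1]^n$ with $|z_i|=1$ at every nonzero residual, $|x_a'z|\le\lambda$ for all $a$, and $x_a'z=\lambda$ when $\widehat\beta_a>0$.

If $\widehat\beta_a\le0$ for at least $s/4$ elements of $V$, then $\|\widehat\beta-\beta_0\|_2^2\ge\|\beta_0\|_2^2/4$. Otherwise $\sum_{a\in V}x_a'z>\lambda s/2$. The vector $\sum_{a\in V}x_a$ equals $s$ on the $n/s$ points of $V^\perp$ and zero elsewhere, so $\lambda<2n/s$. Since $n\|z\|_2^2=\|X'z\|_2^2\le n\lambda^2$, fewer than $4n^2/s^2\le n/4$ residuals are nonzero.

Hence at least $n/4$ observations have a zero residual and $|\varepsilon_i|\ge M$. This gives $n\|\widehat\beta-\beta_0\|_2^2=\|X(\widehat\beta-\beta_0)\|_2^2\ge nM^2/4$. ∎

**Lemma 1.** (Maurey's method; Pisier (1981)). *Under* (A2), *if $\|u\|_1\le R$, then some $\tilde u\in\mathcal N(R,L)$ satisfies $\|X(u-\tilde u)\|_\infty\le b_0R\sqrt{2\log(2n)/L}$.*

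**Proof.** Write $u$ as the mean of a distribution on $\{0,\pm Re_j\}$, and let $\tilde u$ be the average of $L$ independent draws. Each coordinate of $X(u-\tilde u)$ is centered and sub-Gaussian with variance factor $b_0^2R^2/L$. The stated quantity therefore bounds $\mathbf E\|X(u-\tilde u)\|_\infty$. ∎

**Lemma 2.** (Bickel, Ritov, and Tsybakov (2009)). *Under* (A3), *if $\|u\|_1\le4\sqrt s\|u\|_2$, then $\|Xu\|_2\ge\sqrt{nc_*}\,\|u\|_2/2$.*

**Proof.** Split $u$ into blocks $u_0,u_1,\dots$ of $d=\lceil256sc^*/c_*\rceil$ entries, in decreasing order of size. Then $\sum_{j\ge1}\|u_j\|_2\le\|u\|_1/\sqrt d\le\sqrt{c_*/c^*}\,\|u\|_2/4$. Hence

$$\|Xu\|_2/\sqrt n\ge\sqrt{c_*}\|u_0\|_2-\sqrt{c^*}\sum_{j\ge1}\|u_j\|_2\ge\sqrt{c_*}\,(3/4-1/4)\|u\|_2.\qquad∎$$

Let $J_0=\{i:|\varepsilon_i|>\tau(q)/2\}$. The proof of part (ii) below adapts the covering arguments of Rudelson and Vershynin (2008) and Haviv and Regev (2016).

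**Lemma 3.** *Suppose that* (A1), (A2), *and* (A4) *hold.*

(i) *For each fixed $\tau\ge\tau(q)$, with probability at least $1-2pe^{-\ell}$,*

$$\max_j\Big|\sum_ix_{ij}H_\tau'(\varepsilon_i)\Big|\le\lambda/2.\tag{6.1}$$

(ii) *With probability at least $1-3npe^{-\ell}$,*

$$\|Xu\|_{J_0}\le\tfrac14\|Xu\|_2+\nu\|u\|_1\quad\text{for all }u\in\mathbb R^p.\tag{6.2}$$

**Proof.** (i) By (A1), subtracting $\mathbf EH_\tau'(\varepsilon_1)$ from each $H'_\tau(\varepsilon_i)$ does not change the sum. The centered terms are bounded by $2b_0\tau$. Since $\mathbf E\min(\varepsilon_1^2/\tau^2,1)$ is nonincreasing in $\tau$, their variances add to at most $b_0^2nq\tau^2$. By Bernstein's inequality, each sum exceeds $b_0\tau(\sqrt{2nq\ell}+2\ell/3)$ in absolute value with probability at most $2e^{-\ell}$. This level is below $\lambda/2$ because $\ell\le nq$.

(ii) Let $m=\lceil\log_4n\rceil$, so that $m\le\log(2n)\le\ell$. For $h\in\{2^{-1},\dots,2^{-m}\}$, let $L_h=\lceil18h^{-2}\log(2n)\rceil$. Let $\mathcal T_h$ consist of the sets

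$$\{i:|\tilde u'x^i|\ge2h/3\},\qquad\tilde u\in\mathcal N(1/b_0,L_h).$$

By Markov's inequality, $\mathbf P(i\in J_0)\le4q$. Thus $\mathbf E\exp|J_0\cap T|\le\exp(8q|T|)$ for each fixed set $T$. A union bound shows that

$$|J_0\cap T|\le8q|T|+L_h\ell\quad\text{for all }h\text{ and all }T\in\mathcal T_h,$$

except with probability $\sum_h\{(2p+1)e^{-\ell}\}^{L_h}\le3npe^{-\ell}$.

By homogeneity we may take $b_0\|u\|_1=1$. Put $v=Xu$, so that $|v_i|\le1$. For each $h$, Lemma 1 gives an approximation of $v$ within $h/3$ in every coordinate. It follows that some $T\in\mathcal T_h$ satisfies

$$\{i:|v_i|\ge h\}\subset T\subset\{i:|v_i|\ge h/3\}.$$

We have $v_i^2\le1/n+\sum_h4h^2I(|v_i|\ge h)$ and $\sum_hh^2I(|v_i|\ge h/3)\le12v_i^2$. Also $h^2L_h\le19\ell$. Therefore

$$\|v\|_{J_0}^2\le1+\sum_h4h^2\big[8q\,\#\{i:|v_i|\ge h/3\}+L_h\ell\big]\le384q\|v\|_2^2+77\ell^3.$$

Since $384q\le1/16$, taking square roots gives (6.2). ∎

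By the choice of $\ell$, with probability at least $1-\delta$, (6.2) holds and (6.1) holds for $K$ prescribed values $\tau\ge\tau(q)$. We work on this event in the proofs of Theorems 1 and 2.

**Lemma 4.** *Suppose that* (A3), (A4), (6.1), *and* (6.2) *hold, with $\tau\ge\tau(q)$. Let $Q_\tau(\beta)\le Q_\tau(\beta_0)$. Put $u=\beta-\beta_0$, $A=\|Xu\|_2$, $\Lambda=\lambda\sqrt{s/(nc_*)}$, and $J(\beta)=\{i:|y_i-\beta'x^i|>\tau\}$. Then*

$$\|u\|_1\le4\sqrt s\|u\|_2,\qquad\|u\|_2\le\frac{2A}{\sqrt{nc_*}},\qquad\nu\|u\|_1\le\frac A{16},\tag{6.3}$$

$$\tfrac{11}{16}A\le\sqrt{6\Lambda A}+\|Xu\|_{J(\beta)\setminus J_0}.\tag{6.4}$$

*If also $\|Xu\|_\infty\le\tau/2$, then $J(\beta)\subset J_0$ and $A\le13\Lambda$.*

**Proof.** Let $v=Xu$, let $I$ be the complement of $J_0\cup J(\beta)$, and let $S$ be the support of $\beta_0$. The quantity $H_\tau(\varepsilon_i-v_i)-H_\tau(\varepsilon_i)+H_\tau'(\varepsilon_i)v_i$ is nonnegative, and it equals $v_i^2/2$ for $i\in I$. Summing and using (6.1),

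$$\tfrac12\|v\|_I^2\le\tfrac\lambda2\|u\|_1+\lambda(\|u_S\|_1-\|u_{S^c}\|_1)=\tfrac\lambda2(3\|u_S\|_1-\|u_{S^c}\|_1).$$

This gives the first inequality in (6.3). The second follows from Lemma 2, and the third from the first two and (A4).

The display also gives $\|v\|_I^2\le3\lambda\sqrt s\|u\|_2\le6\Lambda A$, while (6.2) gives $\|v\|_{J_0}\le5A/16$. The triangle inequality yields (6.4).

Finally, suppose that $\|v\|_\infty\le\tau/2$. Then $|\varepsilon_i-v_i|\le\tau$ for $i\notin J_0$, so $J(\beta)\subset J_0$. The last term of (6.4) vanishes, and $A\le6(16/11)^2\Lambda\le13\Lambda$. ∎

**Proof of Theorem 1.** Let $\tau=\tau(q)$. Put $u=\vartheta(\widehat\beta-\beta_0)$, with the largest $\vartheta\in(0,1]$ for which $b_0\|u\|_1\le\tau/2$. By convexity, $Q_\tau(\beta_0+u)\le Q_\tau(\beta_0)$. Since $\|Xu\|_\infty\le\tau/2$, Lemma 4 gives

$$\|u\|_2\le\frac{26\lambda\sqrt s}{nc_*}=130\frac{b_0}{c_*}\sigma(q)\sqrt{\frac{s\ell}n},\qquad b_0\|u\|_1\le520\,\frac{b_0^2s}{c_*}\sqrt{\frac{q\ell}n}\;\tau<\frac\tau2.$$

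The last inequality is strict, so $\vartheta=1$. ∎

**Proof of Theorem 2.** Let $k_0$ be the largest $k\in\{1,\dots,K\}$ with $\tau_k\ge\tau(q)$, or zero if there is none. We show by induction that

$$\|\beta^{(k)}-\beta_0\|_2\le r_k,\qquad\|\beta^{(k)}-\beta_0\|_1\le4\sqrt s\,r_k,\qquad0\le k\le k_0.\tag{6.5}$$

The case $k=0$ is clear. Suppose that (6.5) holds for $k-1$, with $k\le k_0$, and apply Lemma 4 below with $\tau=\tau_k$.

We have $\|\beta^{(k-1)}-\beta_0\|_1\le R_k$. By Lemma 1 and (3.1), one of the trial values $b$ has $\|X(b-\beta_0)\|_\infty\le\tau_k/4$. Let $\beta^*$ be the candidate that it produces. Since $\beta_0$ is feasible for that program,

$$Q_{\tau_k}(\beta^*)\le Q_{\tau_k}(\beta_0),\qquad\|X(\beta^*-\beta_0)\|_\infty\le\tau_k/2.$$

By Lemma 4, $A^*=\|X(\beta^*-\beta_0)\|_2\le13\Lambda$ and $J(\beta^*)\subset J_0$. By (6.2), $\beta^*$ is admissible.

The candidate $\beta$ chosen in Step 3 therefore has $Q_{\tau_k}(\beta)\le Q_{\tau_k}(\beta_0)$. Put $A=\|X(\beta-\beta_0)\|_2$. Apply (3.2) with $\tilde\beta=\beta^*$, and apply (6.3) to both $\beta$ and $\beta^*$. This gives

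$$\|X(\beta-\beta_0)\|_{J(\beta)}\le\|X(\beta-\beta^*)\|_{J(\beta)}+A^*\le\tfrac5{16}(A+A^*)+A^*.$$

Insert this in (6.4), and use $\sqrt{6\Lambda A}\le3A/16+8\Lambda$. We obtain $3A\le128\Lambda+21A^*\le401\Lambda$. By (6.3),

$$\|\beta-\beta_0\|_2\le\frac{268\lambda\sqrt s}{nc_*}=1340\frac{b_0}{c_*}\tau_k\sqrt{\frac{qs\ell}n}\le r_k,$$

and $\|\beta-\beta_0\|_1\le4\sqrt s\,r_k$. Moreover, $\|\beta-\beta^{(k-1)}\|_2\le r_k+r_{k-1}=3r_k$. Thus $\beta^{(k)}=\beta$, which proves (6.5).

If $k_0=K$, the error is at most $2^{-K}r_0$. Otherwise $\tau_{k_0+1}<\tau(q)$. Each later round $k$ moves the estimate by at most $3r_k$, so

$$\|\beta^{(K)}-\beta_0\|_2\le4r_{k_0}=8r_{k_0+1}\le12000\frac{b_0}{c_*}\tau(q)\sqrt{\frac{qs\ell}n}.\qquad∎$$

We turn to Theorem 3. The first task is to find the scale of errors that is responsible for $\sigma^2(q)$.

**Lemma 5.** *Under* (B1), *for each $q\le1/2$ there is $t>0$ such that $\gamma=\mathbf P(t\le W<2t)$ satisfies*

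$$\gamma\ge\frac{cq}{\log(1/q)},\qquad t^2\gamma\ge\frac{c\,\sigma^2(q)}{\log(1/q)}.$$

**Proof.** Let $\tau=\tau(q)$, so that $\tau\ge\tau(1/2)>0$. By Jensen's inequality, $q\tau^2\le\mathbf E\min(W^2,\tau^2)$. The events $W<\sqrt q\,\tau/2$ and $W>(4\mathbf EW^{a_0}/q)^{1/a_0}$ each contribute at most $q\tau^2/4$ to this expectation. The remaining range is covered by at most $C\log(1/q)$ intervals $[t,2t)$. One of them has $\gamma\min(4t^2,\tau^2)\ge q\tau^2/\{2C\log(1/q)\}$. ∎

Fix this $t$ and $\gamma$, and let $0<\rho\le1/2$. Let $\xi$ be Bernoulli with mean $\rho$. Given $\xi=1$, let $\zeta\sim N(0,1/\rho)$, and given $\xi=0$, let $\zeta\sim N(0,\rho)$. With an independent error $\varepsilon\sim F$, put

$$r=t\sqrt\rho/2,\qquad Y=r\zeta+\varepsilon.\tag{6.6}$$

Nearly all the variance of $\zeta$ comes from the rare event $\xi=1$, and on that event $Y$ resembles an ordinary error of size $t$. Let $h_k$ be the orthonormal Hermite polynomials, and define

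$$\phi(z)=\sum_{k\ge0}z^k\,\mathbf E\big[\{\mathbf E(h_k(\zeta)\mid Y)\}^2\big].$$

**Lemma 6.** *There is an absolute constant $C_0$ such that $\phi(z)\le1+C_0z\rho/\gamma$ for $0\le z\le\rho/8$.*

**Proof.** Let $\varphi_a$ be the $N(0,a)$ density. The densities of $Y$ given $\xi=1$ and $\xi=0$ are

$$f_1=\mathbf E\varphi_{W^2+t^2/4},\qquad f_0=\mathbf E\varphi_{W^2+\rho^2t^2/4}.$$

Let $W^*=W$ if $W\ge t$. Otherwise, let $W^*$ be an independent copy of $W$ conditioned to lie in $[t,2t)$. The law of $W^*$ has density at most $1+(1-\gamma)/\gamma=1/\gamma$ with respect to that of $W$.

Put $a=W^2+t^2/4$ and $b=W^{*2}+\rho^2t^2/4$. Then $f_1=\mathbf E\varphi_a$, $f_0\ge\gamma\mathbf E\varphi_b$, and $1/17\le a/b\le5/4$. The function $(u,w)\mapsto u^3/w^2$ is convex for $u,w>0$, so

$$\int\frac{f_1^3}{f_0^2}\le\frac1{\gamma^2}\mathbf E\int\frac{\varphi_a^3}{\varphi_b^2}=\frac1{\gamma^2}\mathbf E\Big[\frac ba\Big(3-\frac{2a}b\Big)^{-1/2}\Big]\le\frac{25}{\gamma^2}.$$

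Let $m(Y)=\mathbf P(\xi=1\mid Y)$. Since $m\le2\rho f_1/f_0$, it follows that

$$\mathbf E\{m^2(Y)\mid\xi=1\}\le100\rho^2/\gamma^2.\tag{6.7}$$

By Mehler's formula, for $0\le z\le1/2$,

$$M_z(w):=\sum_{k\ge1}z^kh_k^2(w)=\frac{e^{zw^2/(1+z)}}{\sqrt{1-z^2}}-1\le(z^2+zw^2)e^{z^2+zw^2}.$$

If $w$ is centered normal with variance $a$ and $za\le1/8$, this gives

$$\{\mathbf EM_z^2(w)\}^{1/2}\le C_2(z^2+za)\tag{6.8}$$

for an absolute constant $C_2$.

Write $h_k(\zeta)=(1-\xi)h_k(\zeta)+\xi h_k(\zeta)$. The conditional Cauchy–Schwarz inequality gives

$$\{\mathbf E(h_k(\zeta)\mid Y)\}^2\le2\mathbf E\{(1-\xi)h_k^2(\zeta)\mid Y\}+2m(Y)\mathbf E\{\xi h_k^2(\zeta)\mid Y\}.$$

Multiply by $z^k$, sum over $k\ge1$, and take expectations. By (6.7) and (6.8),

$$\begin{aligned}\phi(z)-1&\le2\mathbf E\{M_z(\zeta)\mid\xi=0\}+2\rho\,\mathbf E\{m(Y)M_z(\zeta)\mid\xi=1\}\\&\le2C_2(z^2+z\rho)+20C_2\frac{\rho^2}\gamma\Big(z^2+\frac z\rho\Big).\end{aligned}$$

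As $z\le\rho/8$ and $\gamma\le1$, the lemma follows. ∎

The next proof uses the hidden-direction construction of Diakonikolas, Kane, and Stewart (2017). Its Hermite calculation follows the pattern of Mao and Wein (2021) and Damian et al. (2024).

**Proof of Theorem 3.** Take

$$\rho=\frac{\gamma s\log p}{16C_0n}.$$

Then $\rho\to0$. Since $1/q\le p$, Lemma 5 gives $\rho\ge cqs/n$ and $r^2\ge c\sigma^2(q)s/n$. Using $q\ge n/s^2$ and $\sigma(q)\ge\sigma(1/2)$, we also have

$$s\rho\ge c,\qquad n\rho\to\infty,\qquad nr^2\to\infty.\tag{6.9}$$

Under $\mathbb P$, let $v$ be uniform among the vectors with $s$ entries equal to $s^{-1/2}$ and the rest zero. Independently, take copies $(\zeta_i,y_i)$ of $(\zeta,Y)$ and standard normal vectors $g^i\in\mathbb R^p$. Put

$$x^i=(I-vv')g^i+\zeta_iv,\qquad\beta_0=rv.$$

Then (1.1) holds by (6.6). Under $\mathbb Q$, the responses have the same law, and the $x^i$ are independent standard normal vectors that are independent of the responses.

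(a) Given $v$ and $\xi_i$, the entry $x_{ij}$ is centered normal with variance at most $1+1/(s\rho)\le C$. A union bound gives (A2).

Let $G$ have rows $g^1,\dots,g^n$, and let $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_n)'$. Write a unit vector $u$ with at most $1024s$ nonzero entries as $u=av+w$, with $w\perp v$. Then $w$ has at most $1025s$ nonzero entries, and $Xu=a\boldsymbol\zeta+Gw$ on the first $n$ rows.

By (6.9) and Chebyshev's inequality, $\|\boldsymbol\zeta\|_2^2/n\to1$ in probability. Since $s\log p=o(n)$, the restricted isometry property of Gaussian matrices (Candès and Tao (2005)) gives $\|Gw\|_2^2/n=\|w\|_2^2+o_P(1)$ uniformly over these $w$. Finally,

$$|\boldsymbol\zeta'Gw|\le\|G'\boldsymbol\zeta\|_\infty\|w\|_1=O_P(\sqrt{ns\log p})=o_P(n).$$

Thus $\|Xu\|_2^2/n=1+o_P(1)$ uniformly, which gives (A3).

(b) Let $\widehat v=\widehat\beta/\|\widehat\beta\|_2$, with $\widehat v=e_1$ if $\widehat\beta=0$. Put

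$$S_n=\sum_{i=n+1}^{2n}\mathrm{sign}(y_i)\,\widehat v'x^i,\qquad\mu=\mathbf E\{\zeta\,\mathrm{sign}(Y)\}.$$

Both values of $\xi$ contribute nonnegatively to $\mu$, so

$$\mu\ge\sqrt{2\rho/\pi}\;\mathbf E\frac t{\sqrt{t^2+4W^2}}\ge c\sqrt\rho\,\min(t,1).$$

By (6.9), $n\mu^2\to\infty$. Under $\mathbb Q$, $S_n\sim N(0,n)$. Under $\mathbb P$, given $v$ and $\widehat v$, it has mean $n\mu\,\widehat v'v$ and variance at most $2n$. If $\|\widehat\beta-\beta_0\|_2\le r/2$, then $\widehat v'v\ge\sqrt3/2$. By Chebyshev's inequality, the test that rejects when $S_n>n\mu/2$ has vanishing error probabilities.

(c) Expand $T=\sum_{|\mathbf k|\le D}T_{\mathbf k}(y)h_{\mathbf k}(X)$ in the orthonormal product Hermite basis. The law of $y$ is the same under $\mathbb P$ and $\mathbb Q$, and $\sum_{\mathbf k\ne0}\mathbf ET_{\mathbf k}^2\le\mathrm{Var}_{\mathbb Q}(T)$. By the Cauchy–Schwarz inequality, it suffices to show that

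$$\Delta:=\sum_{1\le|\mathbf k|\le D}\mathbf E\big[\{\mathbf E_{\mathbb P}(h_{\mathbf k}(X)\mid y)\}^2\big]\le2p^{-1/12}.$$

For one row $x$ and any $w\in\mathbb R^p$,

$$\mathbf E\{\exp(w'x-\|w\|_2^2/2)\mid v,\zeta\}=\exp\{\zeta w'v-(w'v)^2/2\}.$$

Comparing coefficients gives $\mathbf E\{h_{\mathbf j}(x)\mid v,\zeta\}=(k!/\mathbf j!)^{1/2}v^{\mathbf j}h_k(\zeta)$ for each multi-index $\mathbf j$ of order $k$. Let $\tilde v$ be an independent copy of $v$. Then $\sum_{|\mathbf j|=k}(k!/\mathbf j!)v^{\mathbf j}\tilde v^{\mathbf j}=(v'\tilde v)^k$.

The rows are independent given $v$, and $v$ is independent of all the pairs $(\zeta_i,y_i)$. Hence

$$\Delta=\sum_{1\le k\le D}d_k\,\mathbf E(N/s)^k,$$

where $d_k$ is the coefficient of $z^k$ in $\phi(z)^{2n}$, and $N$ is the size of the intersection of the supports of $v$ and $\tilde v$.

Choose the constant in $D$ so that $D\le s\rho\log(p)/64$. For $k\le D$, the point $z=8k/(s\log p)$ is then at most $\rho/8$. The coefficients of $\phi$ are nonnegative, so Lemma 6 gives

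$$d_k\le z^{-k}\exp(2nC_0z\rho/\gamma)=(e/z)^k.$$

Using $(ew/k)^k\le e^w$ with $w=N\log(p)/4$, we get

$$d_k(N/s)^k\le2^{-k}p^{N/4}I(N\ge1).$$

Also $\mathbf P(N\ge j)\le\binom sj(s/p)^j\le(s^2/p)^j/j!$, and $s^2\le p^{2/3}$. Therefore

$$\Delta\le\sum_{j\ge1}\frac{p^{-j/12}}{j!}\le2p^{-1/12}.\qquad∎$$

**Proof of Theorem 4.** We construct a regression function that vanishes outside a hidden subspace, and whose values on that subspace are spread evenly over a long interval.

Let $k_2$ be the largest integer with $2^{\alpha k_2}\le U$. Take $c$ small. Then $4\le U\le s^2$ and $1\le k_2\le(2/\alpha)\log_2s\le s$, where the last inequality follows from $U\ge4$. Let $k_1\ge0$ be the largest integer with $k_22^{k_1}\le s$, and put $k=k_1+k_2$. Then $2^k\le s^{1+2/\alpha}$, so $4^k\le\sqrt p$.

For $u\in\mathbb F_2^{k_1}$ and $w\in\mathbb F_2^{k_2}$, define

$$g(u,w)=I(u=0)\sum_{l=1}^{k_2}2^{l-1}(-1)^{w_l}.$$

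The sum takes each odd integer value in $(-2^{k_2},2^{k_2})$ exactly once. Let $A$ be uniform among the $k\times m$ matrices of rank $k$ over $\mathbb F_2$. Then $g(A\omega)=\beta_A'x$, where $\beta_A$ has $k_22^{k_1}\le s$ nonzero entries. By Parseval's identity,

$$r^2:=\|\beta_A\|_2^2=2^{-k_1}(4^{k_2}-1)/3\ge U^{2/\alpha}/(16s).$$

Let $P_A$ and $P_0$ be the laws of one observation under $\beta_A$ and under $0$. Put

$$Z_A=\frac{dP_A}{dP_0}-1=\frac{f(y-g(A\omega))}{f(y)}-1,\qquad\bar f(y)=2^{-k_2}\sum_wf(y-g(0,w)).$$

By (B2), $\bar f\le C2^{-k_2}$ everywhere, so $\bar f/f\le C2^{\alpha k_2}$ for $|y|\le2^{k_2+1}$. For larger $|y|$, we have $|y-g(0,w)|\ge|y|/2$, so $\bar f/f\le C$. Hence $\int\bar f^2/f\le CU$.

For fixed $y$, the Walsh coefficients of $Z_A$ vanish outside the row space of $A$. Each is at most $2^{-k_1}\{\bar f(y)/f(y)+1\}$ in absolute value. Let $\tilde A$ be an independent copy of $A$, and let $N$ be the dimension of the intersection of the two row spaces. By Parseval's identity and $2^{-k_1}<2k_2/s$,

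$$|\mathbf E_0Z_AZ_{\tilde A}|\le2^N4^{-k_1}\Big(3+\int\frac{\bar f^2}f\Big)\le2^N\frac{Ck_2^2U}{s^2}\le\frac{2^{N-j}}{2n},\tag{6.10}$$

provided that $c$ is small. Any $l$ fixed independent vectors lie in the row space of $\tilde A$ with probability at most $(2^k/p)^l$. A union bound over $l$-tuples from the row space of $A$ gives

$$\mathbf P(N\ge l\mid A)\le(4^k/p)^l\le p^{-l/2}.\tag{6.11}$$

We finish with the averaging argument of Feldman et al. (2017). Fix a query $\psi$, with means $\mu_A$ and $\mu_0$. Call $A$ exposed if $\mu_0$ is not a permitted answer under $P_A$, and let $\eta$ be the probability of this event. For an exposed $A$,

$$\mathrm{Var}_0(\psi)\le\mu_0(1-\mu_0)\le\mu_A(1-\mu_A)+|\mu_A-\mu_0|<2n(\mu_A-\mu_0)^2.$$

Also $\mu_A-\mu_0=\mathbf E_0\{(\psi-\mu_0)Z_A\}$, so $\mathrm{Var}_0(\psi)>0$ if $\eta>0$. Multiply this identity by $\mathrm{sign}(\mu_A-\mu_0)I(A\text{ exposed})$, average over $A$, and apply the Cauchy–Schwarz inequality under $P_0$. Together with (6.10) and (6.11), this gives

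$$\eta^2\le2n\,\mathbf E\big[I(A,\tilde A\text{ exposed})\,|\mathbf E_0Z_AZ_{\tilde A}|\big]\le\frac{\eta^2}2+\eta\sum_{l\ge j}2^{l-j}p^{-l/2}\le\frac{\eta^2}2+2\eta p^{-j/2}.$$

Thus $\eta\le4p^{-j/2}$.

Let the oracle answer $\mu_0$ whenever this is permitted, and let $\widehat\beta^{\,0}$ be the output when $\beta_0=0$. Given the internal randomness of the algorithm, with probability at least $0.9$ no query of that run exposes $A$. In that case the output under $P_A$ is also $\widehat\beta^{\,0}$.

If $\mathbf P(\|\widehat\beta^{\,0}\|_2\ge r/2)\ge1/2$, take $\beta_0=0$. Otherwise, for some $A$, the error under $\beta_A$ exceeds $r/2$ with probability at least $0.45$. ∎

**Proof of Corollary 1.** For (i), apply Theorem 2 with $q=10^{-4}n^{-(2\theta-1-\kappa)}$, $\delta=1/n$, $r_0=2^n$, and $K=2n$. Then $\ell=n^{o(1)}$, $L\le n^{\kappa+o(1)}$, and (A4) holds for large $n$. For $\kappa=0$, apply Theorem 1 with the largest permitted $q$.

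For (ii), apply Theorem 3 with $q=n^{-(2\theta-1-\kappa-\eta')}$, where $0<\eta'<2\theta-1-\kappa$ and $(2/\alpha-1)\eta'<\eta$. The construction has $r\le2^n$ for large $n$, since $t$ is at most a power of $n$.

For (iii), apply Theorem 4 with a large fixed $j$, and note that $U^{2/\alpha}/s=n^{\Gamma(0)+o(1)}$. ∎
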